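\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\htau}{\widehat{\tau}_n}

\title{Optimal Lower Confidence Limits for the Unseen Population Behind Discrete Pareto and Other Mixed Poisson Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Pareto distribution is often fitted to counts from which the zeros are missing, such as apprehensions per person or occurrences per word. In the mixed Poisson model for such data, it implies that infinitely many units were missed. We determine how large a population can be established from $n$ counts by a lower confidence limit that is valid for all mixing distributions. A single limit, the value of a linear program, is optimal at every mixing distribution, up to a power of $\log n$ in the sample size and a relative error of order $(\log n)^3/\sqrt n$. For mixing densities that vary regularly at zero and satisfy positivity, continuity and tail conditions, we find the optimal limit with its exact constant: it counts the units whose Poisson rate exceeds an explicit threshold. Under the discrete Pareto law with exponent $\nu>1$, the optimal limit for the number of units per observed unit is
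\[
\frac{(\log\log n+\gamma-\log 4+o_{\PP}(1))^{\nu}}{\Gamma(\nu+1)\,\zeta(\nu)},
\]
where $\gamma$ is Euler's constant. Sharp results also follow for the negative binomial, log-series, Yule--Simon and Sibuya laws and, on the logarithmic scale, for the Poisson-lognormal law.
\end{abstract}

\section{Introduction}

Many frequency tables list only the units that were seen at least once. A common model for them is the discrete Pareto (DPareto) law, with probability mass function (pmf) $k^{-\nu}/\zeta(\nu)$, $k\in\mathbb{N}=\{1,2,\dots\}$, $\nu>1$. Stein-type goodness-of-fit (gof) tests for this law are due to \citet{EH} and \citet{BEK}. The latter work with the probability generating function (pgf), and find that the DPareto law fits one group in the police apprehension data of \citet{Hei}. Those data were originally analysed in order to estimate the number of persons who were \emph{never} apprehended. This raises the question of what a good fit can tell us about that number.

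In the standard model, each unit has a Poisson count whose rate is drawn from an unknown law $\Pi$ on $(0,\infty)$. Given their number $n$, the positive counts $X_1,\dots,X_n$ are independent and identically distributed with pmf
\begin{equation}\label{eq:model}
p_\mu(k)=\int\pi_k(\lambda)\,\mu(d\lambda),\qquad \pi_k(\lambda)=e^{-\lambda}\frac{\lambda^k}{k!},\qquad k\in\mathbb{N},
\end{equation}
where $\mu$ is $\Pi$ divided by the probability of being seen. Let $\M$ be the set of all measures on $(0,\infty)$, finite or not, with $\int(1-e^{-\lambda})\,d\mu=1$. The parameter of interest is
\[
\tau(\mu)=\mu(0,\infty)\in(1,\infty],
\]
the number of units in the population per observed unit. Every DPareto law has the form \eqref{eq:model}, with $\tau(\mu)=\infty$. Taken literally, the fitted model says that the hidden population is infinite. We want to know how much of this conclusion the data can support.

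Call a statistic $T_n=T_n(X_1,\dots,X_n)$ an \emph{honest limit} of level $1-\alpha$ if
\[
\PP_\mu\big(T_n\le\tau(\mu)\big)\ge1-\alpha\qquad\text{for all }\mu\in\M .
\]
Only lower limits are of interest, since any number of units with tiny rates can be added without visible effect. Lower bounds for the unseen population go back to \citet{Har}, \citet{ET} and \citet{Chao}. The work closest to ours is that of \citet{ML}. In the spirit of \citet{Don}, they showed that informative two-sided intervals do not exist, constructed an honest lower limit, and introduced a hierarchy of moment bounds. As far as we know, the size of the best honest limit has not been determined, even for the negative binomial and log-series laws of \citet{FCW}.

A related literature shows that a sample can be extrapolated by a factor of order $\log n$ \citep{VV,OSW,WY,PW19}, and \citet{FH} use this to bound a support size from below. These results concern worst-case risks or sample sizes up to constant or logarithmic factors. Here the whole answer depends on $n$ through $\log n$, so constant factors in the range of extrapolation change its leading term.

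We first show that one honest limit is nearly optimal at every $\mu\in\M$, in finite samples and without any regularity condition. We then compute the optimum. Suppose that $\mu$ has a positive continuous density which varies regularly at zero with index $a-1$, $a>-1$, and equals $e^{-(b+o(1))\lambda}$ at infinity, $0\le b<\infty$. Then the best honest limit is $\mu((1+o_{\PP}(1))\lambda_n,\infty)$, where
\begin{equation}\label{eq:intro}
\lambda_n=\Gamma(1+a)^{2/a}\cdot\frac{\arsinh\sqrt b}{\sqrt{b(1+b)}}\cdot\frac{4}{\log n},
\end{equation}
and the cases $a=0$ and $b=0$ are defined by continuity. In effect, the units with rates above $\lambda_n$ can be accounted for and the others cannot. The same formula covers finite and infinite populations.

Section~\ref{sec:pgf} derives lower bounds from the pgf. Section~\ref{sec:constr} defines the confidence limit and states its optimality, and Section~\ref{sec:limit} gives its exact asymptotics. The DPareto law and other examples are treated in Section~\ref{sec:appl}, and open problems are listed in Section~\ref{sec:concl}. Proofs are collected in Appendix~\ref{app}.

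\section{Lower bounds from the probability generating function}\label{sec:pgf}

The pgf $G$ of $p_\mu$ satisfies, for $0\le s<1$ and $j\ge1$,
\[
1-G(s)=\int\big(1-e^{-(1-s)\lambda}\big)\,d\mu,\qquad G^{(j)}(s)=\int\lambda^je^{-(1-s)\lambda}\,d\mu .
\]
In particular, $p_\mu$ determines $\mu$. Let $\mathcal{Q}_m$ be the set of real polynomials $q$ of degree at most $m$ with $q(0)=1$. If $\mu$ has infinite support, then maximizing a quadratic form gives
\begin{equation}\label{eq:hankel}
\tau(\mu)\ \ge\ \tau_{m,s}:=\max_{q\in\mathcal{Q}_m}\int\big(1-e^{-(1-s)\lambda}q(\lambda)^2\big)\,d\mu
=1-G(s)+\mathbf{g}^\top\mathbf{H}^{-1}\mathbf{g},
\end{equation}
where $\mathbf{g}=(G^{(j)}(s))_{j=1}^m$ and $\mathbf{H}=(G^{(i+j)}(s))_{i,j=1}^m$.

\begin{rmk}
The bound $\tau_{1,0}=1+p_\mu(1)^2/(2p_\mu(2))$ is that of \citet{Chao}, and the $\tau_{m,0}$ are the bounds of \citet{ML}. For $m=1$, inequality \eqref{eq:hankel} expresses the log-convexity of the untruncated pgf, which was used by \citet{PK}. Taking $s>0$ amounts to deleting each recorded event with probability $s$ before the classical bound is applied. For exponential and heavier tails, the optimal limit will be described by values $s>1/2$.
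\end{rmk}

\section{Construction of the confidence limit}\label{sec:constr}

Let $\widehat p_n$ be the empirical pmf and put $\delta_n=3\sqrt{(\log n)/n}$. We take the smallest population that passes a cellwise gof test:
\[
\htau=\inf_{\mu'\in\mathcal{C}_n}\tau(\mu'),\qquad
\mathcal{C}_n=\Big\{\mu'\in\M:\ \sup_{k\in\mathbb{N}}\big|\sqrt{p_{\mu'}(k)}-\sqrt{\widehat p_n(k)}\big|\le\delta_n\Big\},
\]
with $\htau=1$ if $\mathcal{C}_n$ is empty. The constraints confine each $p_{\mu'}(k)$ to an interval, so this is a linear program over measures. Linear programming bounds were introduced by \citet{ET}, and \citet{ML} minimize over a Kolmogorov band. The new point is that a limit of this kind is optimal.

Let $\tau_n^*(\mu)$ be the infimum of $\tau(\mu')$ over all $\mu'\in\M$ with $\sup_k|\sqrt{p_{\mu'}(k)}-\sqrt{p_\mu(k)}|\le2\delta_n$. This number is finite, as one sees by restricting $\mu$ to $(x,\infty)$ with $x$ small and renormalizing.

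\begin{thm}\label{thm:univ}
There is an absolute constant $C$ such that the following holds for every $\mu\in\M$, with $h_n=C(\log n)^3/\sqrt n$.
\begin{enumerate}
\item[(i)] For $n\ge4$, we have $\PP_\mu\big(\tau_n^*(\mu)\le\htau\le\tau(\mu)\big)\ge1-1/n$.
\item[(ii)] For $n\ge C$, every honest limit $T_{n'}$ of level $1-\alpha$, based on any number $n'$ of observations, satisfies
\[
\PP_\mu\big(T_{n'}>(1+h_n)\,\tau_n^*(\mu)\big)\le\alpha+h_n\sqrt{n'} .
\]
\end{enumerate}
\end{thm}

Thus $\htau$ is honest of level $1-1/n$. An honest competitor that uses $o(n/(\log n)^6)$ observations exceeds $(1+h_n)\htau$ with probability at most $\alpha+o(1)$. This holds uniformly over $\M$, even if the competitor was designed for the true $\mu$.

\section{Limiting properties of the confidence limit}\label{sec:limit}

From now on $\mu$ is fixed, and competitors use all $n$ observations. We say that sequences $l_n\le u_n$ \emph{bracket the optimal limit} if $\PP_\mu(l_n\le\htau\le u_n)\to1$ and if, for each $\alpha\in(0,1)$, all honest limits $T_n$ of level $1-\alpha$ satisfy
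\[
\limsup_{n\to\infty}\PP_\mu(T_n>u_n)\le\alpha .
\]
We consider two types of upper tail.
\begin{enumerate}
\item[(U)] On some half-line, $\mu$ has a density $f$ with $\lambda^{-1}\log f(\lambda)\to-b$ as $\lambda\to\infty$, where $0\le b<\infty$.
\item[(B)] The measure $\mu$ is carried by a bounded interval $(0,B]$, and on some subinterval it dominates a positive multiple of Lebesgue measure.
\end{enumerate}
Power-law and lognormal densities satisfy (U) with $b=0$. Under (U), put
\[
t=\arsinh\sqrt b,\qquad s_b=\frac{1+e^{-2t}}2,\qquad \sigma_b=\frac{\sinh2t}{2t}\quad(\sigma_0=1).
\]
The next result identifies how far along the hierarchy \eqref{eq:hankel} a sample can reach. It needs no condition on $\mu$ near zero.

\begin{thm}\label{thm:oracle}
Let $\mu\in\M$ and $\eps\in(0,1)$. Under {\rm(U)}, fix any $s<s_b$ sufficiently close to $s_b$, depending on $b$ and $\eps$. Under {\rm(B)}, let $s=0$. Define
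\[
m_\pm=\Big\lfloor(1\pm\eps)\frac{\sigma_b\log n}{4(1+b-s)}\Big\rfloor\ \text{ under {\rm(U)}},\qquad
m_\pm=\Big\lfloor(1\pm\eps)\frac{\log n}{2\log\log n}\Big\rfloor\ \text{ under {\rm(B)}}.
\]
Then there is $c>0$ such that, for all large $n$:
\begin{enumerate}
\item[(i)] $\tau_n^*(\mu)\ge\tau_{m_-,s}-n^{-c}$;
\item[(ii)] there is $\mu_n\in\M$ with $|\tau(\mu_n)-\tau_{m_+,s}|\le n^{-c}$ such that the laws of $(X_1,\dots,X_n)$ under $\mu$ and $\mu_n$ are within $n^{-c}$ in total variation.
\end{enumerate}
Consequently, $\tau_{m_-,s}-n^{-c}$ and $\tau_{m_+,s}+n^{-c}$ bracket the optimal limit.
\end{thm}

We now evaluate these brackets. For $a>-1$ put $c_a=\Gamma(1+a)^{2/a}$, with $c_0=e^{-2\gamma}$.

\begin{thm}\label{thm:exact}
Let $\mu\in\M$ have a density $f$ that is positive and continuous on $(0,B)$, $B\le\infty$, and zero elsewhere. Assume that $f(x\lambda)/f(\lambda)\to x^{a-1}$ as $\lambda\downarrow0$ for all $x>0$, where $a>-1$. If $B=\infty$, assume {\rm(U)}. If $B<\infty$, assume that $f$ is bounded near $B$. Define
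\[
\lambda_n=\frac{4c_a}{\sigma_b\log n}\quad\text{if }B=\infty,\qquad
\lambda_n=4c_aB\Big(\frac{\log\log n}{\log n}\Big)^2\quad\text{if }B<\infty .
\]
Then, for each $\eps\in(0,1)$, the sequences $\mu((1+\eps)\lambda_n,\infty)$ and $\mu((1-\eps)\lambda_n,\infty)$ bracket the optimal limit.
\end{thm}

For $B=\infty$ this is \eqref{eq:intro}. When $a>0$ the population is finite, and the optimal limit falls short of $\tau(\mu)$ by $(1+o_{\PP}(1))\,\mu(0,\lambda_n]$. If small rates are rarer than any power, the shortfall decays faster. In two standard cases we obtain the exact constant in its exponent.

\begin{thm}\label{thm:thin}
Let $\mu\in\M$ and $E_n$ be as in one of the following cases.
\begin{enumerate}
\item[(i)] For some $\lambda_0>0$, the measure $\mu$ has a density that is positive and continuous on $(\lambda_0,\infty)$, zero elsewhere, and satisfies {\rm(U)}. Here $E_n=2\sqrt{\lambda_0\sigma_b\log n}$.
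\item[(ii)] The rates are lognormal, and their logarithm has variance $v>0$. Here $E_n=(\log\log n)^2/(2v)$.
\end{enumerate}
Then, for each $\eps\in(0,1)$, the sequences $\tau(\mu)-e^{-(1-\eps)E_n}$ and $\tau(\mu)-e^{-(1+\eps)E_n}$ bracket the optimal limit.
\end{thm}

The order $\sqrt{\log n}$ in (i) agrees with the minimax theory of \citet{WY} for support size estimation. The scale $\log n/\log\log n$ under (B) is familiar from the estimation of mixing densities \citep{RR}.

\begin{rmk}
The results carry over to the population size $N$, for which $n$ is binomial with parameters $N$ and $1/\tau(\mu)$. Put $\widehat N=\htau\,(\sqrt n-\sqrt{\log(2/\alpha)})^2$ if $n\ge\max(4,2/\alpha)$, and $\widehat N=n$ otherwise. By Theorem~\ref{thm:univ}(i) and \eqref{eq:chernoff} below, $\PP(\widehat N\le N)\ge1-\alpha$ for all $N$ and $\Pi$. Moreover, $\widehat N/N=\htau/\tau(\mu)+O_{\PP}(N^{-1/2})$.

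Conversely, let $\tau(\mu)<\infty$ in Theorem~\ref{thm:exact} or \ref{thm:thin}. Take $\mu_N$ from Theorem~\ref{thm:oracle}(ii), and let $N'=\lfloor N\tau(\mu_N)/\tau(\mu)\rfloor$. Since $\tau(\mu_N)\to\tau(\mu)$, the binomial laws of $n$ under $(N,\mu)$ and $(N',\mu_N)$ have means within one of each other and asymptotically equal variances. By the local limit theorem and Theorem~\ref{thm:oracle}(ii), the total variation distance between the two laws of the data tends to zero. Hence the brackets of Theorems~\ref{thm:exact} and \ref{thm:thin}, evaluated at $n=N$ and multiplied by $N/\tau(\mu)$, apply to lower confidence limits for $N$.
\end{rmk}

\section{Application to the DPareto and related distributions}\label{sec:appl}

The DPareto law is known to be a mixture of zero-truncated Poisson laws \citep{Val}. Since $\int_0^\infty\pi_k(\lambda)e^{-y\lambda}d\lambda=(1+y)^{-k-1}$, its measure $\mu$ has the density
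\begin{equation}\label{eq:fnu}
f_\nu(\lambda)=\frac1{\Gamma(\nu)\zeta(\nu)}\int_0^\infty\big(\log(1+y)\big)^{\nu-1}e^{-\lambda y}\,dy .
\end{equation}

\begin{cor}\label{cor:zeta}
Under the DPareto law with exponent $\nu>1$ we have $\tau(\mu)=\infty$. For each $\eps>0$, the optimal limit is bracketed by
\[
l_n=\frac{(\log\log n+\gamma-\log4-\eps)^\nu}{\Gamma(\nu+1)\zeta(\nu)}\qquad\text{and}\qquad
u_n=\frac{(\log\log n+\gamma-\log4+\eps)^\nu}{\Gamma(\nu+1)\zeta(\nu)} .
\]
Moreover, there are $\mu_n\in\M$ with $\tau(\mu_n)\le u_n$ for large $n$ against which every gof test of the DPareto family of asymptotic level $\alpha$ has limiting power at most $\alpha$.
\end{cor}

This answers the question of the introduction. A DPareto sample rules out all populations with fewer than $l_n$ units per observed unit, and no test can rule out all those with at most $u_n$. The corollary is a growth law and should not be used as a numerical approximation at moderate $n$. For the value $\widehat\nu=5.89$ that \citet{BEK} obtain from $2036$ counts, the first bound $\tau_{1,0}=1+2^{\nu-1}/\zeta(\nu)\approx30$ is still far above the asymptotic expression.

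Table~\ref{tab} lists further cases. Each follows by inserting the density into Theorem~\ref{thm:exact}.

\begin{table}[ht]
\centering
\caption{Behaviour of the optimal limit, in probability. Here $b>0$ and $t=\arsinh\sqrt b$.}\label{tab}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}\hline
Law of the counts & Density of $\mu$ & Optimal limit\\\hline
Negative binomial, $a>0$ & proportional to $\lambda^{a-1}e^{-b\lambda}$ & $1-\frac{\htau}{\tau(\mu)}\sim\Gamma(1+a)\big(\frac{4t\tanh t}{\log n}\big)^a$\\
Log-series & $e^{-b\lambda}/(\lambda\log(1+1/b))$ & $\htau\sim\log\log n/\log(1+1/b)$\\
Yule--Simon, $\varrho>0$ & $\varrho\int_0^\infty\big(\frac y{1+y}\big)^\varrho e^{-\lambda y}dy$ & $\htau\sim\varrho\log\log n$\\
Sibuya, $0<\varrho<1$ & $\varrho\lambda^{-1-\varrho}/\Gamma(1-\varrho)$ & $\htau\sim\Gamma(1-\varrho)\big(\frac14\log n\big)^\varrho$\\\hline
\end{tabular}
\end{table}

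\section{Conclusion and Open Problems}\label{sec:concl}

We have constructed a lower confidence limit for the size of a mixed Poisson population that is nearly optimal at every mixing distribution. Under regularity conditions that include the usual count models, we have found the exact asymptotics of the best possible limit. Any larger claim drawn from a fitted model rests on an assumption about small rates that the sample cannot verify.

Several questions remain. We have not optimized the constant or the power of $\log n$ in Theorem~\ref{thm:univ}, and the true price of not knowing $\mu$ is open. The band $\mathcal{C}_n$ is conservative, and a finer calibration would be useful in applications. Unbounded rates with tails lighter than exponential are covered by Theorem~\ref{thm:univ}, but we have not computed their threshold. It would also be of interest to allow for covariates, as \citet{Hei} do, or for a change in behaviour after the first apprehension.

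\begin{thebibliography}{99}\small
\bibitem[Bhati et~al.(2026)]{BEK} Bhati, D., Ebner, B., and Khandelwal, S. (2026). A Stein characterization-type omnibus tests for the discrete Pareto distribution. arXiv:2605.05744.
\bibitem[Bingham et~al.(1987)]{BGT} Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem[Chao(1984)]{Chao} Chao, A. (1984). Nonparametric estimation of the number of classes in a population. \emph{Scand. J. Statist.}, 11:265--270.
\bibitem[Donoho(1988)]{Don} Donoho, D.~L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.}, 16:1390--1420.
\bibitem[Ebner and Hlubinka(2025)]{EH} Ebner, B. and Hlubinka, D. (2025). A goodness-of-fit test for the Zeta distribution with unknown parameter. arXiv:2512.24128.
\bibitem[Efron and Thisted(1976)]{ET} Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: How many words did Shakespeare know? \emph{Biometrika}, 63:435--447.
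\bibitem[Ferreira Pinto and Harms(2025)]{FH} Ferreira Pinto Jr., R. and Harms, N. (2025). Testing support size more efficiently than learning histograms. In \emph{Proc. STOC 2025}.
\bibitem[Fisher et~al.(1943)]{FCW} Fisher, R.~A., Corbet, A.~S., and Williams, C.~B. (1943). The relation between the number of species and the number of individuals in a random sample of an animal population. \emph{J. Anim. Ecol.}, 12:42--58.
\bibitem[Harris(1959)]{Har} Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. \emph{Ann. Math. Statist.}, 30:521--548.
\bibitem[Mao and Lindsay(2007)]{ML} Mao, C.~X. and Lindsay, B.~G. (2007). Estimating the number of classes. \emph{Ann. Statist.}, 35:917--930.
\bibitem[Orlitsky et~al.(2016)]{OSW} Orlitsky, A., Suresh, A.~T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA}, 113:13283--13288.
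\bibitem[Polyanskiy and Wu(2019)]{PW19} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem[Polyanskiy and Wu(2021)]{PW21} Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
\bibitem[Puig and Kokonendji(2018)]{PK} Puig, P. and Kokonendji, C.~C. (2018). Non-parametric estimation of the number of zeros in truncated count distributions. \emph{Scand. J. Statist.}, 45:347--365.
\bibitem[Roueff and Ryd\'en(2005)]{RR} Roueff, F. and Ryd\'en, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. \emph{Ann. Statist.}, 33:2066--2108.
\bibitem[Szeg\H{o}(1975)]{Sz} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.
\bibitem[Totik(2000)]{Tot} Totik, V. (2000). Asymptotics for Christoffel functions for general measures on the real line. \emph{J. Anal. Math.}, 81:283--303.
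\bibitem[Valero et~al.(2022)]{Val} Valero, J., P\'erez-Casany, M., and Duarte-L\'opez, A. (2022). The Zipf-Polylog distribution: Modeling human interactions through social networks. \emph{Physica A}, 603:127680.
\bibitem[Valiant and Valiant(2011)]{VV} Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{Proc. STOC 2011}.
\bibitem[van der Heijden et~al.(2003)]{Hei} van der Heijden, P.~G.~M., Bustami, R., Cruyff, M., Engbersen, G., and van Houwelingen, H.~C. (2003). Point and interval estimation of the population size using the truncated Poisson regression model. \emph{Stat. Model.}, 3:305--322.
\bibitem[Wu and Yang(2019)]{WY} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47:857--883.
\end{thebibliography}

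\appendix
\section{Proofs}\label{app}

We use the notation $p_\mu$ and $\tau(\mu)$ also for measures that are not normalized. Put
\[
H(\mu,\widetilde\mu)=\big\|\sqrt{p_\mu}-\sqrt{p_{\widetilde\mu}}\big\|_{\ell^2(\mathbb{N})},
\]
and write $p_k=p_\mu(k)$ for the true pmf. Constants $C$ may change from line to line. Theorem~\ref{thm:univ} rests on two lemmas, the first of which is Le Cam's two-point argument.

\begin{lem}\label{lem:two}
Let $\mu\in\M$, and let $\widetilde\mu$ be a finite measure with $h=H(\mu,\widetilde\mu)\le1/4$. Then there is $\mu^*\in\M$ with $|\tau(\mu^*)/\tau(\widetilde\mu)-1|\le4h$ such that samples of size $n$ from $p_\mu$ and $p_{\mu^*}$ are within $2h\sqrt n$ in total variation. Every honest limit of level $1-\alpha$ satisfies $\PP_\mu(T_n>\tau(\mu^*))\le\alpha+2h\sqrt n$.
\end{lem}

\begin{proof}
Let $z=\sum_kp_{\widetilde\mu}(k)$ and $\mu^*=\widetilde\mu/z$. The triangle inequality gives $|\sqrt z-1|\le h$, hence $|1/z-1|\le4h$ and $H(\mu,\mu^*)\le2h$. Total variation is bounded by the Hellinger distance, whose square is subadditive over products. The last claim follows from honesty at $\mu^*$.
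\end{proof}

The second lemma turns closeness in each cell into closeness of the whole pmf, however heavy the tail may be.

\begin{lem}\label{lem:local}
There are absolute constants $C$ and $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $\ell=\log(1/\delta)$. Let $\mu,\mu'\in\M$ satisfy $\tau(\mu')<\infty$ and $\sup_k|\sqrt{p_{\mu'}(k)}-\sqrt{p_k}|\le\delta$. Then there is a finite measure $\widetilde\mu$ with
\[
H(\mu,\widetilde\mu)\le C\ell^{5/2}\delta,\qquad\tau(\widetilde\mu)\le\tau(\mu')+C\ell^2\delta .
\]
\end{lem}

\begin{proof}
Put $\vartheta=\ell^{-4}$ and $\widetilde\mu=(1-e^{-\vartheta\lambda})\mu+e^{-\vartheta\lambda}\mu'$. Write
\[
\xi=\mu'-\mu,\qquad d_k=\int\pi_k\,d\xi,\qquad e_k=\int e^{-\vartheta\lambda}\pi_k\,d\xi,\qquad y_k=\sqrt{p_k}+\delta .
\]
Then $|d_k|\le2\delta y_k$, $\sum_kd_k=0$ and $p_{\widetilde\mu}(k)=p_k+e_k$. Since $1-e^{-\vartheta\lambda}=\sum_{k\ge1}(1-(1-\vartheta)^k)\pi_k(\lambda)$, the Cauchy--Schwarz inequality gives
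\[
\tau(\widetilde\mu)-\tau(\mu')=\sum_{k\ge1}(1-\vartheta)^kd_k\le2\delta\big(\vartheta^{-1/2}+\delta/\vartheta\big)\le C\ell^2\delta .
\]
The main step is to show that
\begin{equation}\label{eq:ek}
|e_k|\le C\delta y_k\qquad\text{for all }k\ge1 .
\end{equation}

\emph{The case $k\le\ell^3$.} For any $i\ge1$, we have $\pi_{i+1}(\lambda)\le5\ell\,\pi_i(\lambda)$ if $\lambda\le5\ell(i+1)$. For larger $\lambda$, we have $\pi_{i+1}(\lambda)\le2^{i+1}e^{-\lambda/2}\le2\delta^{5/2}$. As $\mu[1,\infty)\le2$, this gives $p_{i+1}\le5\ell p_i+\delta^2$, and so $y_{i+1}\le\sqrt{5\ell}\,y_i$. Expanding the exponential, we obtain
\[
|e_k|=\Big|\sum_{j\ge0}(-\vartheta)^j\binom{k+j}jd_{k+j}\Big|\le2\delta y_k\big(1-\vartheta\sqrt{5\ell}\big)^{-k-1}\le C\delta y_k .
\]

\emph{The case $k>\ell^3$.} We expand instead in the variable $v=\frac12((\lambda/k)^3-(\lambda/k)^{-3})$. We have
\[
e^{-\vartheta\lambda}=e^{-\vartheta k}\exp\big(-\vartheta k(e^{(\arsinh v)/3}-1)\big).
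\]
The absolute values of the Taylor coefficients of $\arsinh$ sum to $\pi/2$. Therefore $e^{-\vartheta\lambda}=\sum_j\psi_jv^j$ for $|v|\le1$, where
\[
\sum_j|\psi_j|\le\exp\big(\vartheta k(e^{\pi/6}-2)\big)\le1 .
\]
Let $J=\lceil3\ell\rceil$ and $\Psi=\sum_{j\le J}\psi_jv^j$. Then $\Psi=\sum_{|i|\le3J}b_i(\lambda/k)^i$ with $\sum_i|b_i|\le1$. Considering $|v|\le1$ and $|v|>1$ separately, we also see that $|e^{-\vartheta\lambda}-\Psi|\le2|v|^{J+1}$ for all $\lambda>0$.

Let $|i|\le3J+3$. Since $i^2/k=O(1/\ell)$, the function $(\lambda/k)^i\pi_k$ equals $\pi_{k+i}$ times a constant in $[1/2,2]$. On the interval $I=\{|\lambda-k|\le4\sqrt{k\ell}\}$ we have $|\lambda/k-1|\le4/\ell$, so that $(\lambda/k)^i\le C$ and $|v|\le1/e$. Off $I$ we have $|\sqrt\lambda-\sqrt k|\ge1.9\sqrt\ell$. There, the bounds $\pi_j(\lambda)\le e^{-(\sqrt j-\sqrt\lambda)^2}$ and $\pi_j\le\lambda\pi_{j-1}$ give
\[
\pi_{k+i}(\lambda)\le\delta^3\min(1,\lambda)\le\delta^2(1-e^{-\lambda}).
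\]
It follows that $p_{k+i}\le Cp_k+\delta^2$. Hence $y_{k+i}\le Cy_k$ and $|\int\Psi\pi_k\,d\xi|\le C\delta y_k$. For the remainder, $|v|^{J+1}\le\delta^3$ on $I$, while off $I$ we bound $|v|^{J+1}$ by a convex combination of the powers $(\lambda/k)^i$. This yields $\int|v|^{J+1}\pi_k\,d(\mu+\mu')\le C\delta^2\le C\delta y_k$, and \eqref{eq:ek} is proved.

By \eqref{eq:ek}, each cell contributes at most $\min(e_k^2/p_k,|e_k|)\le C\delta^2$ to $H(\mu,\widetilde\mu)^2$. Finally, $e^{-\vartheta\lambda}\pi_k(\lambda)=(1+\vartheta)^{-k}\pi_k((1+\vartheta)\lambda)$, so that
\[
\sum_{k>3\ell^5}|e_k|\le4(1+\vartheta)^{-3\ell^5}\le\delta^2 .
\]
Thus $H(\mu,\widetilde\mu)^2\le C\ell^5\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Relative entropy dominates squared Hellinger distance. Chernoff's bound for a binomial proportion $\widehat p$ with $n$ trials and mean $p$ therefore gives
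\begin{equation}\label{eq:chernoff}
\PP\big(\pm(\sqrt{\widehat p}-\sqrt p)\ge z\big)\le e^{-nz^2},\qquad z>0 .
\end{equation}
Let each cell with $p_k>1/n$ form a group of its own. Collect the other cells in order, closing a group as soon as its mass exceeds $1/n$, and put any remaining cells in one last group. There are at most $n$ groups, and those made of small cells have mass at most $2/n$. Apply \eqref{eq:chernoff} to each group with $z=\delta_n-\sqrt{2/n}$, for which $nz^2\ge\frac52\log n$. Outside an event of probability $2n^{-3/2}\le1/n$, we obtain $|\sqrt{\widehat p_n(k)}-\sqrt{p_k}|\le\delta_n$ for all $k$. Then $\mu\in\mathcal{C}_n$, and (i) follows from the triangle inequality.

For (ii), choose $\mu'$ in the definition of $\tau_n^*(\mu)$ with $\tau(\mu')\le\tau_n^*(\mu)+\delta_n$. Apply Lemma~\ref{lem:local} with $\delta=2\delta_n$ and then Lemma~\ref{lem:two}, noting that $\tau_n^*(\mu)\ge1$.
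\end{proof}

The remaining proofs use the Laguerre polynomials $L_j(y)=\sum_i\binom ji(-y)^i/i!$. They are a familiar tool for Poisson mixtures; see for instance \citet{PW21}. They are orthonormal for $e^{-y}dy$ on $(0,\infty)$, and they satisfy \citep[Section 5.1 and (7.21.3)]{Sz}
\begin{equation}\label{eq:lag}
|L_j(y)|\le e^{y/2},\qquad(1-z)\sum_{j\ge0}z^jL_j(y)=e^{-yz/(1-z)},\qquad y\ge0,\ |z|<1 .
\end{equation}
The explicit formula gives $L_j(-y)\le e^{2\sqrt{jy}}$ for $y\ge0$. Its largest term shows that $\log L_j(-y)\sim2\sqrt{jy}$ as $j\to\infty$, for fixed $y>0$.

\begin{lem}\label{lem:poly}
\begin{enumerate}
\item[(i)] For $\omega',\lambda_1>0$, $\lambda\ge0$ and every real polynomial $r$ of degree at most $m$,
\[
r(\lambda)^2\le\omega'(m+1)\,e^{\omega'\max(\lambda,\lambda_1)+4\sqrt{m\omega'\lambda_1}}\int_{\lambda_1}^\infty r(y)^2e^{-\omega'y}\,dy .
\]
\item[(ii)] For $d\ge1$ there is $\varphi_d\in\mathcal{Q}_d$ with $|\varphi_d(y)|\le e^{y/2}\min(1,4/(dy))$ for all $y>0$.
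\end{enumerate}
\end{lem}

\begin{proof}
For (i), expand $r$ in the polynomials $L_j(\omega'(\lambda-\lambda_1))$, and use the Cauchy--Schwarz inequality with the two bounds on $L_j$. For (ii), take the convex combination $\varphi_d=c\sum_{j=0}^d(d+1-j)L_j$, where $c=2/((d+1)(d+2))$. The recurrence $yL_j=(2j+1)L_j-(j+1)L_{j+1}-jL_{j-1}$ gives $y\varphi_d=c\big(\sum_{j=0}^dL_j-(d+1)L_{d+1}\big)$. Now apply \eqref{eq:lag} to both expressions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The final assertion follows from (i), (ii) and Theorem~\ref{thm:univ}(i), since $\htau$ is itself honest of level $1-1/n$. Constants may now depend on $\mu$, $s$ and $\eps$. Put $\eta=1-s$ and $\rho(d\lambda)=\lambda e^{-\eta\lambda}\mu(d\lambda)$, which is a finite measure. In Steps 1--3 we assume (U) and write $\omega=1+b-s$. We shall use the elementary identities
\begin{equation}\label{eq:hyp}
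\frac{\sinh2u}{\cosh u\pm e^{-u}\cosh u}=e^u\mp1,\qquad\frac{\sinh2u}{1-e^{-u}\cosh u}=e^{2u}+1,\qquad u>0 .
\end{equation}
Note that $\sqrt{1+b}=\cosh t$, $s_b=e^{-t}\cosh t$ and $2(1+b-s_b)=\sinh2t$.

\emph{Step 1: the extremal polynomial.} Let $q=1+\lambda r$ attain the maximum in \eqref{eq:hankel}. Then
\[
A^2:=\mathbf{g}^\top\mathbf{H}^{-1}\mathbf{g}=\int\lambda r^2\,d\rho=-\int r\,d\rho\le C\sup_{[0,1]}|r|+CA .
\]
Fix $\kappa>2\omega$ and $\omega'\in(\omega,\kappa/2)$. On some half-line, the density of $\lambda\rho(d\lambda)$ exceeds $e^{-\omega'\lambda}$. Lemma~\ref{lem:poly}(i) gives $|r(\lambda)|\le Ae^{C\sqrt m}e^{\omega'\lambda/2}$ for $\lambda\ge0$. Hence $A$, $\tau_{m,s}$ and $\int_0^\infty q^4e^{-\kappa\lambda}d\lambda$ are all at most $e^{C\sqrt m}$. By Parseval's identity,
\begin{equation}\label{eq:coef}
q(\lambda)^2=\sum_{j\le2m}b_jL_j(\kappa\lambda)\qquad\text{with}\qquad\sum_j|b_j|\le e^{C\sqrt m}.
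\end{equation}

\emph{Step 2: proof of (i).} Write $e^{-\eta\lambda}q(\lambda)^2=\sum_{k\ge0}w_k\pi_k(\lambda)$. The $w_k$ are bounded and $w_0=1$. Every $\mu'$ in the definition of $\tau_n^*(\mu)$ has $|p_{\mu'}(k)-p_k|\le4\delta_n(\sqrt{p_k}+\delta_n)$. Therefore
\begin{equation}\label{eq:dual}
\tau(\mu')\ge\int(1-e^{-\eta\lambda}q^2)\,d\mu'=1-\sum_{k\ge1}w_kp_{\mu'}(k)\ge\tau_{m,s}-4\delta_n\sum_{k\ge1}|w_k|(\sqrt{p_k}+\delta_n).
\end{equation}
Taking the Laplace transform of $e^{s\lambda}q^2=\sum_kw_k\lambda^k/k!$, we find
\[
\sum_{k\ge0}w_kx^{-k-1}=\sum_{j\le2m}b_j\frac{(x-s-\kappa)^j}{(x-s)^{j+1}},\qquad|x|>s .
\]
For $R>s$, the map $x\mapsto(x-s-\kappa)/(x-s)$ sends the circle $|x|=R$ to a circle centred on the real axis. Its largest modulus is attained at $x=\pm R$ and equals
\[
\Phi_\kappa(R)=\max\Big(1+\frac\kappa{R+s},\ \frac\kappa{R-s}-1\Big).
\]
By \eqref{eq:coef} and Cauchy's estimate, $|w_k|\le e^{C\sqrt m}\Phi_\kappa(R)^{2m}R^k$. Under (U) the pgf converges in the open disc of radius $1+b$, so $\sum_kR^k\sqrt{p_k}<\infty$ for $R<\sqrt{1+b}$. For fixed $R_1\in(s,\sqrt{1+b})$ and $R_2\in(s,1)$, the error term in \eqref{eq:dual} is thus at most
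\begin{equation}\label{eq:err}
e^{C\sqrt m}\big(\delta_n\Phi_\kappa(R_1)^{2m}+\delta_n^2\Phi_\kappa(R_2)^{2m}\big).
\end{equation}

Let $s\uparrow s_b$. If $b>0$, then $\sigma_b/\omega\to1/t$, and \eqref{eq:hyp} gives $\Phi_{2\omega}(\sqrt{1+b})\to e^t$ and $\Phi_{2\omega}(1)\to e^{2t}$. If $b=0$, then $\log\Phi_{2\omega}(1)=\log((3-s)/(1+s))\sim\omega$. In both cases, for $s$ close to $s_b$, we can choose $\kappa,R_1,R_2$ close to $2\omega,\sqrt{1+b},1$ so that
\[
\frac{\sigma_b}\omega\log\Phi_\kappa(R_1)\le1+\frac\eps2,\qquad\frac{\sigma_b}\omega\log\Phi_\kappa(R_2)\le2+\eps .
\]
For $m=m_-$, the bound \eqref{eq:err} is then at most $n^{-\eps/4+o(1)}$. This proves (i).

\emph{Step 3: proof of (ii).} Let $\rho_m$ be the $m$-point Gauss quadrature rule of $\rho$. It has positive nodes and weights, and it is exact up to degree $2m-1$. Using the polynomial in $\mathcal{Q}_m$ that vanishes at the nodes, we get
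\[
\mathbf{g}^\top\mathbf{H}^{-1}\mathbf{g}=\max_{q\in\mathcal{Q}_m}\int\frac{1-q^2}\lambda\,d\rho_m=\int\frac{d\rho_m}\lambda .
\]
With $\mu^{(m)}=\lambda^{-1}e^{\eta\lambda}\rho_m$, this reads
\begin{equation}\label{eq:gauss}
\tau_{m,s}=\int(1-e^{-\eta\lambda})\,d\mu+\int e^{-\eta\lambda}\,d\mu^{(m)} .
\end{equation}

Since $s<s_b$, we have $t<\frac12\arsinh(2\omega)$. Also $\sigma_b\arsinh(2\omega)/(2\omega)\to1$ as $s\uparrow s_b$. For $s$ close to $s_b$ we can therefore fix $u$ with
\[
t<u<\tfrac12\arsinh(2\omega),\qquad4m_+u\ge(1+\eps/2)\log n\quad\text{for large }n .
\]
For the rest of this step, put
\[
\beta=\sinh^2u>b,\qquad\kappa=\sinh2u<2\omega,\qquad s'=e^{-u}\cosh u .
\]
Then $\vartheta:=s'-s=(\beta-b)+(\omega-\kappa/2)$ is positive. Define the finite measure
\[
\widetilde\mu=(1-e^{-\vartheta\lambda})\mu+e^{-\vartheta\lambda}\mu^{(m)},
\]
and let $e_k=p_{\widetilde\mu}(k)-p_k$. A direct calculation gives
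\begin{equation}\label{eq:diff}
\sum_{k\ge1}ke_ky^{k-1}=\int e^{(y-s')\lambda}\,d(\rho_m-\rho),\qquad|y|\le\cosh u .
\end{equation}
The convergence is absolute because $\cosh u-s'<\kappa/2<\omega$.

Expand the integrand of \eqref{eq:diff} in the $L_j(\kappa\lambda)$, using \eqref{eq:lag} with $z=(y-s')/(y-s'-\kappa)$. By \eqref{eq:hyp}, the points $y=\pm\cosh u$ are mapped to $z=\mp e^{-u}$. Hence $|z|=e^{-u}$ on the whole circle $|y|=\cosh u$. The terms with $j<2m$ integrate to zero, and the others satisfy
\[
\Big|\int L_j(\kappa\lambda)\,d(\rho_m-\rho)\Big|\le\int e^{\kappa\lambda/2}\,d(\rho_m+\rho)\le2\int e^{\kappa\lambda/2}\,d\rho<\infty .
\]
The second inequality holds because $e^{\kappa\lambda/2}$ lies above its Hermite interpolant of degree $2m-1$ at the nodes. So \eqref{eq:diff} is $O(e^{-2mu})$ on the circle, and Cauchy's estimate gives
\[
|e_k|\le Ce^{-2mu}k^{-1}(1+\beta)^{-k/2}.
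\]
Since $f(\lambda)\ge e^{-\beta\lambda}$ on a half-line, we also have $p_k\ge C^{-1}(1+\beta)^{-k}$. Consequently,
\[
H(\mu,\widetilde\mu)^2\le\sum_ke_k^2/p_k\le Ce^{-4mu}.
\]
Moreover, by \eqref{eq:gauss},
\[
\tau(\widetilde\mu)-\tau_{m,s}=\int(e^{-\vartheta\lambda}-e^{-\eta\lambda})\,d(\mu^{(m)}-\mu)=\sum_{k\ge1}\big(1-(s')^k\big)e_k=O(e^{-2mu}).
\]
For $m=m_+$ we have $e^{-4mu}\le n^{-1-\eps/2}$, and $\tau_{m,s}\le n^{o(1)}$ by Step 1. Lemma~\ref{lem:two} now gives (ii).

\emph{Step 4: the case {\rm(B)}.} Here $s=0$, $(2m_\pm)!=n^{1\pm\eps+o(1)}$ and $p_k\le CB^k/k!$. In Step 1, expand $r$ in the Legendre polynomials of a compact subinterval of $(0,B]$ on which $\mu$ dominates a multiple of Lebesgue measure. This gives $|r|\le C^mA$ on the complex unit disc. Hence $A\le C^m$, $\tau_{m,0}\le C^m$ and $|w_k|\le C^mk!$, while $w_k=0$ for $k>2m$. The error term in \eqref{eq:dual} is at most $C^m(\delta_n\sqrt{(2m)!}+\delta_n^2(2m)!)$, which proves (i).

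For (ii), take $\widetilde\mu=\mu^{(m)}$. Then $e_k=0$ for $k\le2m$, and $|e_k|\le CB^k/k!$ because the nodes lie in $(0,B]$. By \eqref{eq:gauss}, $\tau(\widetilde\mu)-\tau_{m,0}=\sum_ke_k$. Both this difference and $H(\mu,\widetilde\mu)^2$ are bounded in absolute value by $\sum_k|e_k|\le C^m/(2m)!$, and Lemma~\ref{lem:two} applies.
\end{proof}

The next lemma evaluates $\tau_{m,s}$. For finite $\mu$ it concerns a Christoffel function at an endpoint. We use the usual localization by fast decreasing polynomials \citep{Tot}, adapted to allow infinite mass at zero.

\begin{lem}\label{lem:edge}
Under the assumptions of Theorem~\ref{thm:exact}, fix $s\in[0,1)$. Let $x_m=1/(m(1+b-s))$ if $B=\infty$, and $x_m=B/m^2$ if $B<\infty$. Then, as $m\to\infty$,
\[
\tau_{m,s}=\mu(c_ax_m,\infty)+o\big(x_mf(x_m)\big).
\]
\end{lem}

\begin{proof}
Let $\chi$ be the indicator of $(0,1]$. For a weight $V$, put
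\[
J(V,d)=\min_{F\in\mathcal{Q}_d}\int_0^\infty(F^2-\chi)V\,dx .
\]
Let $W(\lambda)=e^{-(1-s)\lambda}f(\lambda)$ and $W_m(x)=W(x_mx)/W(x_m)$. By \eqref{eq:hankel} and Karamata's theorem,
\[
\tau_{m,s}=\mu(x_m,\infty)-x_mW(x_m)J(W_m,m)+O\big(x_m^2f(x_m)\big).
\]
By regular variation, it suffices to prove that
\begin{equation}\label{eq:J}
J(W_m,m)\to\int_1^{c_a}x^{a-1}dx .
\end{equation}

\emph{Model weights.} For $\beta>0$, let $V_{m,\beta}(x)=x^{a-1}e^{-\beta x/m}$ if $B=\infty$, and $V_{m,\beta}(x)=x^{a-1}\mathbb{I}(x<m^2/\beta)$ if $B<\infty$. Put $P_d=\prod_{j=1}^dj/(j+a)$. For $a>0$, the classical Laguerre and Jacobi formulas give
\[
\min_{F\in\mathcal{Q}_d}\int_0^\infty F^2x^{a-1}e^{-x}dx=\Gamma(a)P_d,\qquad\min_{F\in\mathcal{Q}_d}\int_0^1F^2x^{a-1}dx=\frac{P_d^2}a .
\]
Thus, for large $m$ and in the two cases respectively, $J(V_{m,\beta},d)$ equals
\[
\frac{\Gamma(1+a)(m/\beta)^aP_d-1}a+\int_0^1x^{a-1}(1-e^{-\beta x/m})\,dx\qquad\text{or}\qquad\frac{(m^2/\beta)^aP_d^2-1}a .
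\]
These identities extend to all $a>-1$ by analyticity. Indeed, $J(V,d)$ is $\int_1^\infty V$ minus a rational function of the moments of $V$ of orders $1,\dots,2d$, whose denominator is a positive Hankel determinant. We have $P_d\sim\Gamma(1+a)d^{-a}$; at $a=0$ we use $\sum_{j\le d}1/j-\log d\to\gamma$ instead. If $d/m\to\varrho>0$, it follows that
\begin{equation}\label{eq:modelJ}
J(V_{m,\beta},d)\to\int_1^{c_a/(\beta\varrho)}x^{a-1}dx\qquad\text{or}\qquad\int_1^{c_a/(\beta\varrho^2)}x^{a-1}dx .
\end{equation}

\emph{Comparison.} Fix $\eps\in(0,1/4)$ and put $D=\lceil\eps m\rceil$. Let $(V,\widetilde V)$ be one of the pairs $(V_{m,1-2\eps},W_m)$ and $(W_m,V_{m,1+2\eps})$. We claim that, if $d=d(m)\le m$ and $J(V,d)$ is bounded above, then
\begin{equation}\label{eq:comp}
J(\widetilde V,d+D)\le J(V,d)+o(1).
\end{equation}
Applied to the first pair with $d=m-D$, this bounds $\limsup J(W_m,m)$ from above. Applied next to the second pair with $d=m$, it bounds $\liminf J(W_m,m)$ from below. Letting $\eps\to0$ in \eqref{eq:modelJ} then gives \eqref{eq:J}.

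To prove the claim, fix $0<\delta<\min(1,1+a)$. Both weights tend to $x^{a-1}$ locally uniformly on $(0,\infty)$. Potter's bounds \citep[Theorem 1.5.6]{BGT} place $W_m(x)/x^{a-1}$ within a factor $C\max(x,1/x)^\delta$ of one, as long as $x_mx$ stays below a fixed number smaller than $B$. Together with the assumptions on $f$ near $B$, they give the following estimates.
\begin{itemize}
\item On $(0,1]$, both weights lie between $C^{-1}x^a$ and $Cx^{a-1-\delta}$.
\item On $[1,\infty)$, if $B=\infty$, then $\widetilde V\le Cxe^{-\eps x/m}V$. If $B<\infty$, then $\widetilde V\le CxV$ there, and $\widetilde V=0$ beyond $m^2$.
\item On $[1,\infty)$, we have $V\ge C^{-1}x^{-2}U$, where $U(x)=e^{-2x/m}$ if $B=\infty$ and $U(x)=\mathbb{I}(x<m^2/2)$ if $B<\infty$.
\end{itemize}

Let $F=1+xr$ attain $J(V,d)$, and put $A^2=\int(F-\chi)^2V$ and $\|r\|^2=\int r^2U$. Expanding $r$ in the Laguerre or Legendre polynomials orthonormal for $U$ gives $\sup_{[0,R]}|r|\le C_R\|r\|$ for each fixed $R$, uniformly in large $m$. In particular, a sufficiently short fixed interval $[0,x_0]$ carries at most half of $\|r\|^2$. The lower bounds on $V$ then give $\|r\|\le C(1+A)$. Hence
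\[
J(V,d)=A^2+2\int_0^1xrV\,dx\ge A^2-C(1+A).
\]
So $A$ is bounded, and $|F^2-\chi|\le C_Rx$ on $(0,R]$.

Next choose $\varphi\in\mathcal{Q}_D$ as follows. If $B=\infty$, let $\varphi(x)=\varphi_D(\eps x/m)$ with $\varphi_D$ from Lemma~\ref{lem:poly}(ii), so that $\varphi^2\le e^{\eps x/m}\min(1,C/x^2)$. If $B<\infty$, use the Fej\'er polynomial defined by $\varphi(m^2\sin^2\phi)=(\sin D\phi)^2/(D\sin\phi)^2$, for which $\varphi^2\le\min(1,C/x^2)$ on $[0,m^2]$. In both cases there is a fixed $R>1$ with $\varphi^2\widetilde V\le V$ on $[R,\infty)$. On $[0,R]$, dominated convergence gives $\int_0^Rx|\widetilde V-V|\,dx\to0$, and therefore
\[
\int_0^R(F^2\varphi^2-\chi)\widetilde V\le\int_0^R(F^2-\chi)\widetilde V+O(1/m)=\int_0^R(F^2-\chi)V+o(1).
\]
The polynomial $F\varphi\in\mathcal{Q}_{d+D}$ thus proves \eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Theorem~\ref{thm:oracle} with $\eps/4$ in place of $\eps$. The ratios $c_ax_{m_\pm}/\lambda_n$ tend to $(1\pm\eps/4)^{-1}$ if $B=\infty$, and to $(1\pm\eps/4)^{-2}$ if $B<\infty$. These limits lie strictly between $1-\eps$ and $1+\eps$. For fixed $0<x<x'$, the mass $\mu(x\lambda_n,x'\lambda_n)$ is of exact order $\lambda_nf(\lambda_n)=n^{o(1)}$. It dominates both $n^{-c}$ and the error term of Lemma~\ref{lem:edge}. Hence the brackets of Theorem~\ref{thm:oracle} eventually lie inside the stated ones.
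\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
In both cases $\mu$ is finite. Fix $s\in[0,1)$, put $\eta=1-s$ and $\omega=b+\eta$, and let
\[
\Delta_m=\tau(\mu)-\tau_{m,s}=\min_{q\in\mathcal{Q}_m}\int q^2e^{-\eta\lambda}d\mu .
\]

In case (i), Lemma~\ref{lem:poly}(i) at $\lambda=0$ gives $\Delta_m\ge(Cm)^{-1}e^{-4\sqrt{m\omega'\lambda_1}}$ for any $\omega'>\omega$ and $\lambda_1>\lambda_0$. For $0<\omega''<\omega$, the polynomial $L_m(\omega''(\lambda-\lambda_0))/L_m(-\omega''\lambda_0)$ gives $\Delta_m\le CL_m(-\omega''\lambda_0)^{-2}$. Thus $\log\Delta_m\sim-4\sqrt{m\omega\lambda_0}$.

In case (ii) we have $b=0$, and $f(\lambda)\ge C^{-1}f(1/m)e^{-\lambda}$ for $\lambda\ge1/m$. Lemma~\ref{lem:poly}(i) with $\lambda_1=1/m$ gives $\Delta_m\ge f(1/m)/(Cm)$. For the upper bound, take $q(\lambda)=\varphi_d(\eta\lambda/j)^j$, where $j=\lceil(\log m)^3\rceil$ and $d=\lfloor m/j\rfloor$. Lemma~\ref{lem:poly}(ii) gives
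\[
\Delta_m\le\mu\big(0,8j/(d\eta)\big]+4^{-j}\tau(\mu).
\]
Thus $\log\Delta_m\sim-(\log m)^2/(2v)$.

In both cases $\Delta_{m_\pm}=n^{-o(1)}$, and the claim follows from Theorem~\ref{thm:oracle} with $\eps/2$ in place of $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zeta}]
Let $Y$ be standard exponential. By \eqref{eq:fnu},
\[
\Gamma(\nu)\zeta(\nu)\,\lambda f_\nu(\lambda)=\mathbb{E}\big(\log(1+Y/\lambda)\big)^{\nu-1}.
\]
This is asymptotic to $(\log(1/\lambda))^{\nu-1}$ at zero and to $\Gamma(\nu)\lambda^{1-\nu}$ at infinity. Hence $\tau(\mu)=\infty$, and Theorem~\ref{thm:exact} applies with $a=b=0$ and $\lambda_n=4e^{-2\gamma}/\log n$.

The function $\Lambda(y)=\int_0^y(\log(1+z))^{\nu-1}dz/z$ differs from $\nu^{-1}(\log(1+y))^\nu$ by a bounded amount. Integrating by parts and using $\mathbb{E}\log Y=-\gamma$ and $\nu>1$, we obtain, as $x\downarrow0$,
\[
\Gamma(\nu)\zeta(\nu)\,\mu(x,\infty)=\mathbb{E}\Lambda(Y/x)=\nu^{-1}\big(\log(1/x)-\gamma+o(1)\big)^\nu .
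\]
Since $\log(1/\lambda_n)-\gamma=\log\log n+\gamma-\log4$, the stated brackets follow. For the last assertion, take the measures $\mu_n$ of Theorem~\ref{thm:oracle}(ii) with a sufficiently small value of its parameter $\eps$. The proof of Theorem~\ref{thm:exact} shows that $\tau(\mu_n)\le u_n$ for large $n$, and the rejection probabilities of any test under $\mu$ and $\mu_n$ differ by at most $n^{-c}$.
\end{proof}

\end{document}
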